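# A Short Proof of the Correlated-Noise Bound for Data Valuation on Private Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo data valuation queries each party's gradient $k$ times, so enforcing differential privacy (DP) requires noise whose variance grows with $k$. Zhou, Xu, Rus and Low (2024) showed that independent noise can make the variance of the value estimate grow linearly in $k$. They also showed that averaging the released gradients and discarding the first evaluations keeps it bounded. *How little is needed to prove this guarantee?* We give a three-step proof that uses smoothness at two opposite points, gradient clipping, and the triangle inequality. It treats variance and bias together, with or without burn-in, and needs no distributional assumption on the gradients. We also correct a misprinted factor in the original bias bound and, by a separate argument, find the sharp order of the variance.

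## 1 Introduction

Data valuation assigns each party a share of the performance of a machine learning (ML) model. In the G-Shapley framework (Ghorbani & Zou, 2019), the parties update a model in a random order, and each is credited with the resulting change in utility, averaged over $k$ orders. To protect its data, a party can clip and perturb each gradient before releasing it (Abadi et al., 2016).

Zhou et al. (2024) studied the variance that this perturbation adds to the estimate, which they call the *estimation uncertainty*. For common losses it is $\Omega(k)$ under i.i.d. noise. Their main theorem concerns a remedy: update the model with a weighted running average of the released gradients, and ignore the first $kq$ evaluations. The uncertainty is then $\mathcal O((1-q)^{-2}\log^2(1/q)+\sigma_g^4)$, where $\sigma_g^2$ is the average coordinate variance of the gradients. Without burn-in, it is $\mathcal O(\log^2k+\sigma_g^4)$.

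Their proof models the gradients as i.i.d. sub-Gaussian vectors and compares them with Gaussian vectors. It then expands the square of a sum of Taylor bounds and estimates three moment sums. The bias needs a further calculation, and the argument is repeated for burn-in.

We instead bound the estimator *pointwise*, before taking any expectation. An average of clipped gradients stays in the clipping ball, so their distribution is irrelevant. The utility is non-positive, so evaluating it at two opposite points removes the linear Taylor term. What remains is a constant plus an average of squared Gaussian norms. The contributions are as follows:

- We prove the main theorem of Zhou et al. (2024) in three elementary steps, with explicit constants and without their independence, sub-Gaussianity or diagonal-covariance assumptions on the gradients (Prop. 5.2). **App. B.2 is the entire proof.**
- We give a short proof of the accompanying $\Omega(k)$ lower bound (Prop. 5.1).
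- We add two results that the main proof does not use: a bound on the unconditional variance of the full algorithm (Prop. 5.3), and the sharp order of the variance given the permutations (Prop. 5.4).

## 2 Related Work

The closest work is Zhou et al. (2024). The problem, algorithm, mixing matrix and target bounds are all theirs, and theirs is the only earlier proof we know of. We keep three of its ideas: bounding the variance by a second moment, using the sign and smoothness of the utility, and reducing to a harmonic sum. Our use of the triangle inequality in $L^2$ is akin to the Cauchy–Schwarz step in their Lemma C.8. We invoke none of their lemmas.

Watson et al. (2022), Wang et al. (2023) and Sim et al. (2023) privatize Shapley estimates, nearest-neighbor values and sufficient statistics, respectively. More recently, Fu et al. (2026) surveyed the obstacles to private valuation, and Wang et al. (2026) obtained rates for nearest-neighbor valuation under local DP. Those rates concern a different estimator. Koloskova et al. (2023) analyzed linearly correlated noise for optimization.

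Our tools are classical. Eq. (6) below is a form of the self-bounding property of non-negative smooth functions (see Srebro et al., 2010). Bounding a Gaussian variance from below by expected derivatives follows Cacoullos (1982) and Houdré & Kagan (1995). The Gaussian Poincaré inequality and Hardy's inequality appear only in Prop. 5.4.

## 3 Preliminaries

### 3.1 Data Valuation

**Semivalues.** Let $\pi$ be a uniformly random permutation of $n$ parties, and let $P_j^\pi$ be the set of parties preceding $j$. A semivalue for a utility $V$ has the form
$$\phi_j=\mathbb E\big[p(\pi)\,\big(V(P_j^\pi\cup\{j\})-V(P_j^\pi)\big)\big],$$
where the weight $p(\pi)\in[0,\bar p]$ depends on the position of $j$. The Shapley value has $p\equiv1$. A semivalue is *regular* if $\underline p:=\min_\pi p(\pi)>0$.

### 3.2 Differential Privacy

**Definition 3.1** ($(\epsilon,\delta)$-DP; Dwork & Roth, 2014). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one example.

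By *post-processing*, any randomized function of the output of $\mathcal M$ is also $(\epsilon,\delta)$-DP (Dwork & Roth, 2014, Prop. 2.1).

## 4 Settings and Problem Statement

**Settings.** Fix a party $j$ and a budget $k\ge2$. In evaluation $t\in[k]$, a permutation $\pi^t$ is drawn, with weight $p_t:=p(\pi^t)$. The party receives parameters $\theta_t^p\in\mathbb R^d$ from its predecessors and computes its clipped gradient $\hat g_t$ there, so $\|\hat g_t\|\le C$ in Euclidean norm. It releases
$$\tilde g_t:=\hat g_t+z_t,\qquad z_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,ks^2I),\qquad s:=C\sigma .$$
As in Zhou et al. (2024), $C$ and $\sigma$ are constants, chosen so that the transcript $(\pi^t,\theta_t^p,\tilde g_t)_{t\le k}$ is $(\epsilon,\delta)$-DP for the party's data.

Let $X^*_{t,l}:=t^{-1}\mathbf 1_{l\le t}$ be the running-average matrix. The matrix in their formal statements (Props. C.10 and C.11) can be written as
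$$X:=(1-\gamma)X^*+\gamma I,\qquad \gamma:=\frac{\sigma_g^2}{ks^2+\sigma_g^2}.\tag{1}$$
They take $\sigma_g^2$ to be the average coordinate variance of $\hat g_t$. Here $\sigma_g\ge0$ can be any public number. In particular, $\sigma_g=0$ gives $X^*$.

For a step size $\alpha>0$, the noiseless and the private updates are
$$\bar\theta_t:=\theta_t^p-\alpha\hat g_t,\qquad \theta_t^*:=\theta_t^p-\alpha\sum_{l\le t}X_{t,l}\,\tilde g_l .$$
Fix a burn-in ratio $q\in[0,1)$ with $kq$ an integer. Write $\operatorname{avg}_t$ for the average over $t\in\{kq+1,\dots,k\}$, and $Y$ for the submatrix of $X$ with these rows. The private estimator and its noiseless counterpart are
$$\psi^*:=\operatorname{avg}_t\,p_t\big(V(\theta_t^*)-V(\theta_t^p)\big),\qquad \psi:=\operatorname{avg}_t\,p_t\big(V(\bar\theta_t)-V(\theta_t^p)\big).$$

**Problem Statement.** Let $\mathcal F$ be the $\sigma$-field generated by $\theta_1^p,\dots,\theta_k^p$. The task is to bound the estimation uncertainty $\operatorname{Var}[\psi^*\mid\mathcal F]$ and the bias $\mathbb E[\psi^*-\psi]$ under the following conditions.

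- **A1.** $V:\mathbb R^d\to(-\infty,0]$ is deterministic and has an $L$-Lipschitz gradient, $L>0$. In particular,
$$V(\theta+h)\ge V(\theta)+\nabla V(\theta)^\top h-\tfrac L2\|h\|^2 .\tag{2}$$
- **A2.** $-V(\bar\theta_t)\le M$ for all $t$.
- **A3.** Conditional on $\mathcal F$, the $z_t$ are still i.i.d. $\mathcal N(0,ks^2I)$.

Constants in $\mathcal O(\cdot)$ may depend on $d,\alpha,L,M,C,\sigma,\bar p$, but not on $k$, $q$ or $\sigma_g$.

**Remark.** All three conditions come from Zhou et al. (2024). A1 is their standing assumption on $V$. Their proofs use A2 through a constant also called $M$, and use A3 whenever they drop the conditioning from a noise moment. Prop. 5.3 shows what holds without A2 and A3.

For Props. 5.1 and 5.4 only, let $\mathcal G$ be generated by $\mathcal F$ and the permutations, and let **A3′** be A3 with $\mathcal G$ in place of $\mathcal F$.

## 5 Approach and Theoretical Results

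The upper bounds depend on $k$ and $q$ only through $\Lambda:=\operatorname{avg}_t\,k/t$. Comparing the sum with an integral gives
$$1\le\Lambda\le\begin{cases}1+\log k,&q=0,\\ (1-q)^{-1}\log(1/q),&q>0.\end{cases}\tag{3}$$
Table 1 lists the results. The proofs are in App. B.

*Table 1: Variance bounds and their counterparts in Zhou et al. (2024).*

| Result | Variance | Approach | Counterpart |
|---|---|---|---|
| Prop. 5.1 | $\Omega(k)$ | i.i.d. noise | their Prop. 5.1 |
| Prop. 5.2, $q=0$ | $\mathcal O(\log^2k+\sigma_g^4)$ | $X$ | their Prop. 5.3 (C.10) |
| Prop. 5.2, $q>0$ | $\mathcal O((1-q)^{-2}\log^2(1/q)+\sigma_g^4)$ | $Y$ | their Prop. 5.4 (C.11) |
| Prop. 5.3 | $\mathcal O(\Lambda^2+\sigma_g^4)$, unconditional, $n$ fixed | $X$ or $Y$ | none |
| Prop. 5.4 | $\mathcal O(\Lambda)$ given $\mathcal G$, sharp | $X$ or $Y$ | none |

### 5.1 I.I.D. Noise Makes the Uncertainty Grow Linearly

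**Proposition 5.1 (I.I.D. Noise).** Let $V$ have a bounded continuous Hessian. Suppose that $u^\top\nabla^2V(\theta)u\le-\mu<0$ for some unit vector $u$ and all $\theta$. For a regular semivalue, let $\psi^{\rm iid}:=k^{-1}\sum_{t=1}^kp_t\big(V(\theta_t^p-\alpha\tilde g_t)-V(\theta_t^p)\big)$. Under A3′,
$$\operatorname{Var}[\psi^{\rm iid}\mid\mathcal F]\ge\tfrac12\,\underline p^2\mu^2\alpha^4s^4\,k .$$

A3′ holds automatically for the i.i.d. algorithm, because its evaluations are independent and $z_t$ is drawn after $\theta_t^p$.

Both utilities treated by Zhou et al. (2024, Prop. 5.1) are covered. For negated mean squared error on test inputs $x_1,\dots,x_\ell$, not all zero, take $\mu$ to be the largest eigenvalue of $\frac2\ell\sum_ix_ix_i^\top$. For negated logistic loss with penalty $\lambda\|\theta\|^2$, take $\mu=2\lambda$.

### 5.2 One Pointwise Bound Controls Correlated Noise

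The following is the main result.

**Proposition 5.2 (Correlated Noise with $X$ and $Y$).** Assume A1–A3, and let
$$B:=2M+2L\alpha^2\big(4C^2+(d+1)(s^2\Lambda+\sigma_g^2)\big).$$
Then $\psi^*$ is $(\epsilon,\delta)$-DP, and
$$\operatorname{Var}[\psi^*\mid\mathcal F]\le\bar p^2B^2\quad\text{almost surely},\qquad \big|\mathbb E[\psi^*-\psi]\big|\le\bar pB .\tag{4}$$
In particular, for $q>0$,
$$\operatorname{Var}[\psi^*\mid\mathcal F]=\mathcal O\Big(\frac{\log^2(1/q)}{(1-q)^2}+\sigma_g^4\Big),\qquad \big|\mathbb E[\psi^*-\psi]\big|=\mathcal O\Big(\frac{\log(1/q)}{1-q}+\sigma_g^2\Big).\tag{5}$$
For $q=0$, the two bounds are $\mathcal O(\log^2k+\sigma_g^4)$ and $\mathcal O(\log k+\sigma_g^2)$. Moreover, $\max_{t,l}|X_{t,l}-X^*_{t,l}|\to0$ as $k\to\infty$ with $\sigma_g$ fixed.

Intuitively, $\theta_t^*$ differs from $\bar\theta_t$ by a bounded vector plus a Gaussian vector whose variance is of order $k/t+\sigma_g^2$. The utility grows at most quadratically, so the $t$th summand has size of order at most $k/t+\sigma_g^2$. Averaging gives $\Lambda+\sigma_g^2$, however the summands are correlated.

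**Remark.** Zhou et al. (2024) print the first bias term as $(1-q)\log(1/q)$. Their derivation divides $k\log(1/q)$ by $k-kq$, which gives the term in Eq. (5). The two forms have the same order when $q$ is bounded away from $1$, so Eq. (5) implies the printed bound in that range. The printed bound cannot hold uniformly as $q\to1$ (App. A.1).

### 5.3 The Same Argument Covers the Full Algorithm

When every party averages its gradients, $z_t$ can influence later parameters $\theta^p_{t'}$ through the other parties' averages. Their noise also enters $\bar\theta_t$. Thus A2 and A3 are idealizations. The pointwise argument does not need them to bound the unconditional variance.

**Proposition 5.3 (Unconditional Variance).** Assume A1. Suppose all $n$ parties clip, perturb and mix their gradients as in Sec. 4. Suppose evaluation $t$ starts from parameters $\theta_t^0$ with $\mathbb E[V(\theta_t^0)^2]\le M_0^2$. Then $\sqrt{\operatorname{Var}[\psi^*]}$ and $|\mathbb E[\psi^*-\psi]|$ are both at most
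$$\bar p\,\Big(2M_0+2L\alpha^2n^2\big(C^2+(d+1)(s^2\Lambda+\sigma_g^2)\big)\Big).$$

### 5.4 The Sharp Order Is $\Lambda$

If the permutations are also fixed, two classical inequalities remove the square from the logarithm.

**Proposition 5.4 (Sharp Order).** Under A1, A2 and A3′,
$$\operatorname{Var}[\psi^*\mid\mathcal G]\le2L\alpha^2\bar p^2\,(8s^2+\sigma_g^2)\,B .$$
This is $\mathcal O(\Lambda)$ when $\sigma_g\le C$. Conversely, there is an instance with $\operatorname{Var}[\psi^*\mid\mathcal G]\ge\Lambda/4$ for all $k$ and $q$.

The condition $\sigma_g\le C$ always holds when $\sigma_g^2$ is the average coordinate variance of a clipped gradient. Without burn-in, the worst-case order is therefore $\log k$, so burn-in is needed for this estimator to have bounded uncertainty.

## 6 Conclusion, Limitations, and Future Works

The correlated-noise guarantee of Zhou et al. (2024) follows from one pointwise bound and the triangle inequality, with clipping in place of a statistical model of the gradients.

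As in the original, the almost-sure conditional bound relies on A3, and the bias bound does not vanish as $k$ grows. We do not revisit their supplementary lower bound for truncated noise (their Prop. C.4). A natural next question is whether the order $\Lambda$ also holds for the unconditional variance of the full algorithm.

# Appendix

## A Additional Discussions

We measure bias against the noiseless estimator $\psi$, as the proofs of Zhou et al. (2024) do. The examples below have $d=\alpha=C=\sigma=1$ and $p\equiv1$.

### A.1 The Factor $1-q$ in the Bias

Let $\theta_t^p=\hat g_t=0$ and $\sigma_g=0$, so that $\theta_t^*\sim\mathcal N(0,k/t)$. The utility $V(\theta)=-1-\cos\theta$ satisfies A1 and A2, and
$$\mathbb E[\psi^*-\psi]=\operatorname{avg}_t\big(1-e^{-k/(2t)}\big)\ge1-e^{-1/2}$$
for all $k$ and $q$. Since $(1-q)\log(1/q)\to0$ as $q\to1$, no bound of that order holds uniformly in $q$.

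### A.2 The Constant in the Bias Must Depend on $M$

The original bias calculation treats the linear Taylor term as having mean zero, which would give a constant free of $M$. That term need not vanish.

Let $V(\theta)=-\theta^2/2$ and $a>0$. Let the $\theta_t^p$ be i.i.d. uniform on $\{\pm(a+1)\}$, independent of the noise, and let $\hat g_t=\operatorname{sign}\theta_t^p$. Then $\sigma_g=1$, $\bar\theta_t=a\hat g_t$ and $M=a^2/2$. By concavity,
$$\mathbb E[V(\theta_t^*)-V(\bar\theta_t)]\le-\mathbb E[\bar\theta_t(\theta_t^*-\bar\theta_t)]=-a(1-X_{t,t}).$$
Since $X_{t,t}<1$ for $t\ge2$, the absolute bias is unbounded as $a\to\infty$.

## B Proofs

### B.1 Proof of Prop. 5.1

Let $\tau^2:=\alpha^2ks^2$, $Z\sim\mathcal N(0,I)$ and $H:=(u^\top Z)^2-1$. Then $\mathbb EH=0$ and $\mathbb EH^2=2$. Integrate by parts twice in the direction $u$; the boundary terms vanish because the Hessian is bounded. For every $\theta$, this gives
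$$\operatorname{Cov}\big(V(\theta+\tau Z),H\big)=\tau^2\,\mathbb E\big[u^\top\nabla^2V(\theta+\tau Z)u\big]\le-\mu\tau^2 .$$
By Cauchy–Schwarz, $\operatorname{Var}[V(\theta+\tau Z)]\ge\mu^2\tau^4/2$.

Given $\mathcal G$, the summands of $\psi^{\rm iid}$ are independent, and $\theta_t^p-\alpha\tilde g_t$ has the law of $\bar\theta_t+\tau Z$. Hence
$$\operatorname{Var}[\psi^{\rm iid}\mid\mathcal G]\ge\frac{\underline p^2\mu^2\tau^4}{2k}=\tfrac12\underline p^2\mu^2\alpha^4s^4k .$$
Since $\mathcal F\subseteq\mathcal G$, the law of total variance gives the same bound conditional on $\mathcal F$. ∎

### B.2 Proof of Prop. 5.2

**Step 1: Cancel the linear term.** Add Eq. (2) for $h$ and for $-h$. Since $V\le0$,
$$0\ \ge\ V(\theta+h)\ \ge\ V(\theta+h)+V(\theta-h)\ \ge\ 2V(\theta)-L\|h\|^2 .\tag{6}$$

**Step 2: Bound the estimator pointwise.** Let $w_t:=\sum_lX_{t,l}z_l$. Then
$$\theta_t^*-\bar\theta_t=\alpha\Big(\hat g_t-\sum_lX_{t,l}\hat g_l\Big)-\alpha w_t,\qquad \theta_t^p-\bar\theta_t=\alpha\hat g_t .$$
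Each row of $X$ is a probability vector and $\|\hat g_l\|\le C$, so both differences have norm at most $\alpha(2C+\|w_t\|)$. By Eq. (6) at $\theta=\bar\theta_t$ and A2, the three numbers $V(\theta_t^*)$, $V(\theta_t^p)$ and $V(\bar\theta_t)$ all lie in $[-R_t,0]$, where
$$R_t:=2M+2L\alpha^2\big(4C^2+\|w_t\|^2\big).$$
Any two of them differ by at most $R_t$, so
$$\max\{|\psi^*|,\ |\psi^*-\psi|\}\le\bar p\,\operatorname{avg}_tR_t .\tag{7}$$

**Step 3: Apply the triangle inequality.** By A3 and Eq. (1), conditional on $\mathcal F$ we have $w_t\sim\mathcal N(0,v_tI)$ with
$$v_t=ks^2\sum_lX_{t,l}^2=ks^2\Big(\frac{1-\gamma^2}{t}+\gamma^2\Big)\le s^2\,\frac kt+\sigma_g^2 ,\tag{8}$$
because $ks^2\gamma^2\le ks^2\gamma\le\sigma_g^2$.

Write $\|U\|_{L^2}:=\mathbb E[U^2\mid\mathcal F]^{1/2}$. A $\chi_d^2$ variable has second moment $d(d+2)\le(d+1)^2$, so $\|w_t\|^2$ has $L^2$ norm at most $(d+1)v_t$. The triangle inequality and Eq. (8) give
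$$\|\operatorname{avg}_tR_t\|_{L^2}\le2M+2L\alpha^2\big(4C^2+(d+1)\operatorname{avg}_tv_t\big)\le B .\tag{9}$$
By Eq. (7), both $\|\psi^*\|_{L^2}$ and $\|\psi^*-\psi\|_{L^2}$ are at most $\bar pB$. The first bounds the conditional standard deviation. The second bounds the conditional bias, and hence the bias. This proves Eq. (4).

The stated rates follow from $B=\mathcal O(\Lambda+\sigma_g^2)$ and Eq. (3). The estimator $\psi^*$ is a function of the transcript, so it is $(\epsilon,\delta)$-DP by post-processing. Finally, $|X_{t,l}-X_{t,l}^*|\le\gamma\to0$. ∎

### B.3 Proof of Prop. 5.3

Let $w_{t,i}$ be the mixed noise of party $i$ in evaluation $t$. Its unconditional law is $\mathcal N(0,v_tI)$. Party $i$ moves the parameters by at most $\alpha(C+\|w_{t,i}\|)$. Hence $\theta_t^p$, $\bar\theta_t$ and $\theta_t^*$ all lie within $\alpha\sum_{i=1}^n(C+\|w_{t,i}\|)$ of $\theta_t^0$.

By Eq. (6) at $\theta=\theta_t^0$ and Cauchy–Schwarz, Eq. (7) holds with $R_t$ replaced by
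$$2|V(\theta_t^0)|+2L\alpha^2n\sum_{i=1}^n\big(C^2+\|w_{t,i}\|^2\big).$$
The unconditional $L^2$ norm of this quantity is at most $2M_0+2L\alpha^2n^2\big(C^2+(d+1)v_t\big)$. Averaging over $t$ and using Eq. (8), as in Step 3, gives the claim. ∎

### B.4 Proof of Prop. 5.4

We use two published inequalities.

- *Gaussian Poincaré* (Boucheron et al., 2013, Thm. 3.20): if $Z\sim\mathcal N(0,\tau^2I)$ and $F$ is continuously differentiable, then $\operatorname{Var}F(Z)\le\tau^2\,\mathbb E\|\nabla F(Z)\|^2$.
- *Hardy* (Hardy et al., 1952, Thm. 326): for real $a_l$, $\sum_t\big(t^{-1}\sum_{l\le t}a_l\big)^2\le4\sum_la_l^2$. In particular, $\|X^*\|_{\rm op}\le2$.

**Upper bound.** Condition on $\mathcal G$ and put $m:=k-kq$. Then $\psi^*$ is a function of $(z_1,\dots,z_k)$, with
$$\nabla_{z_l}\psi^*=-\frac\alpha m\sum_{t>kq}X_{t,l}\,p_t\nabla V(\theta_t^*).$$
Taking $h=\nabla V(\theta)/L$ in Eq. (2) and using $V\le0$ gives $\|\nabla V(\theta)\|^2\le-2LV(\theta)$. Thus $\|\nabla V(\theta_t^*)\|^2\le2LR_t$.

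Under A3′, Eq. (9) also holds conditional on $\mathcal G$. The Poincaré inequality therefore gives
$$\operatorname{Var}[\psi^*\mid\mathcal G]\le\frac{ks^2\alpha^2\bar p^2\|Y\|_{\rm op}^2}{m^2}\sum_{t>kq}\mathbb E[2LR_t\mid\mathcal G]\le2L\alpha^2\bar p^2B\cdot\frac{ks^2\|Y\|_{\rm op}^2}{m}.$$
If $q\le1/2$, then $k/m\le2$ and $\|Y\|_{\rm op}\le\|X\|_{\rm op}\le2(1-\gamma)+\gamma\le2$. The last factor is then at most $8s^2$.

If $q>1/2$, bound the operator norm by the Frobenius norm. By Eq. (8), the last factor is then at most $\operatorname{avg}_tv_t\le2s^2+\sigma_g^2$.

**Lower bound.** Take $d=\alpha=C=\sigma=1$, $p\equiv1$, $\theta_t^p=\hat g_t=0$, $\sigma_g=0$ and $V(\theta)=-\theta^2/2$. Then $\psi^*=-\frac12\operatorname{avg}_tw_t^2$, where the $w_t$ are centered and jointly Gaussian with $\operatorname{Cov}(w_t,w_r)=k/\max(t,r)$. Since $\operatorname{Cov}(w_t^2,w_r^2)=2\operatorname{Cov}(w_t,w_r)^2$,
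$$\operatorname{Var}[\psi^*\mid\mathcal G]=\frac1{2m^2}\sum_{kq<t,r\le k}\frac{k^2}{\max(t,r)^2}.$$
Every summand is at least $1$, so the variance is at least $1/2$.

Alternatively, keep only the terms with $r\ge t$ and use $\sum_{r=t}^kr^{-2}\ge1/t-1/k$. This shows that the variance is at least $\frac k{2m}(\Lambda-1)\ge\frac12(\Lambda-1)$. The average of the two lower bounds is $\Lambda/4$. ∎
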